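# Word Embeddings Are Steers Exactly When They Are Wide Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models (LMs) can be steered by applying a linear map to their output word embeddings. Han et al. (2024) supported this method with a theorem on hidden Markov models (HMMs), in which a style is an initial distribution. Their theorem needs strong orthogonality assumptions and has no converse. We remove these assumptions and determine the embedding width that steering requires. In their linear-head setting, every HMM with $n$ states has an LM of width at most $n^2$ in which all styles are exact steers. For almost every HMM and every family of styles, we give an exact formula for the least sufficient width, and show that every narrower model has an error bounded away from zero. For convex families, the formula holds for all HMMs that meet explicit nondegeneracy conditions. We also characterize the style shifts available to the LMs of the original theorem. With a softmax head, steering a nondegenerate ergodic HMM along a segment of styles to accuracy $\varepsilon$ takes width $\Theta(\log(1/\varepsilon))$.

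## 1 Introduction

An LM scores the next token by multiplying a context vector $c(h)\in\mathbb R^d$ by a matrix $E$ of **output word embeddings**. We call $d$ its width. LM-Steer (Han et al., 2024) freezes the model and replaces the scores by

$$c(h)\,W E, \tag{1}$$

with one $d\times d$ matrix $W$ for each style. Since the same $W$ serves all contexts, it is natural to ask which changes of the text distribution it can express.

Han et al. model text by an HMM and a style by its initial distribution, or *prior*. They take probabilities to be proportional to the scores. They prove that a suitable $W$ exists if the state features satisfy orthogonality conditions of orders two and three, and the priors differ only in designated coordinates. These conditions are restrictive. With full-rank emissions, they force each designated coordinate to describe a single isolated state (Appendix E). The shifts they cover therefore only reweight sources that emit independent tokens.

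We treat arbitrary priors and find that the deciding quantity is the width. Linear steers are **universal**: a width independent of the text length suffices for every HMM, with exact **continuous** and **compositional** control. For almost every HMM we compute the **optimal width** of every family of styles. The lower bound allows arbitrary context functions and is **robust** to small errors. For the LMs of the original theorem, we replace its sufficient condition by a weaker one that is also **necessary** for nondegenerate HMMs. Finally, we find the optimal order of the width for a **softmax** head with one steering parameter.

## 2 Related Work

**Control of Language Models.** Additive steering vectors were studied by Subramani et al. (2022), and the effect of their strength by Taimeskhanov et al. (2026). The closest work to ours is Han et al. (2024), and we know of no later strengthening of their theorem. They also realize any two distributions on texts of bounded length as steers of one model. That construction uses a coordinate for each prefix, so its width is exponential in the length.

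**Hidden Markov Models and Linear Heads.** Wei et al. (2021) show that, with full-rank emissions, a linear head on a masked LM solves linear classification tasks on an HMM posterior. We borrow their step of inverting the emission matrix. Shai et al. (2024) find HMM belief states linearly encoded in transformers. Rank governs the size of weighted automata (Carlyle and Paz, 1971) and the softmax bottleneck (Yang et al., 2018), and our linear-head constructions are elementary rank factorizations of this kind. Rank alone gives no lower bound here, because each pair of a context and a style has its own free normalizing constant.

**Geometry of Linear Projections.** The minimum over partitions in our formula is a Dilworth truncation. Its geometric meaning is due to Lovász (1977), with a full proof for generic hyperplanes in Raz and Wigderson (2019). Lovász and Yemini (1982) used it to compute the generic rank of a rigidity matrix, and we use it similarly. Li (2018) computes the dimension of the joint image of a family of linear projections. To pass from approximate to exact steering we use the normalization of Forster (2002).

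## 3 Steering Width: The Cost of a Family of Styles

We first describe the main result informally. Appendix A states it precisely, and Appendix B proves it.

For a set $\Pi$ of priors, let $\rho(\Pi)$ be the rank of the matrix with rows indexed by contexts $h$, columns indexed by pairs $(\pi,o)$ of a prior in $\Pi$ and a token, and entries $P_\pi(ho)$. Define

$$w(\Pi)=1+\min_{\Pi=\Pi_1\sqcup\dots\sqcup\Pi_p}\ \sum_{i=1}^p\big(\rho(\Pi_i)-1\big), \tag{2}$$

where the minimum is over partitions into finitely many nonempty parts.

**Theorem 1.** *(Informal) For every HMM, all style shifts are linear transformations of the word embeddings of a wide enough LM. For almost every HMM, the least width that serves a family $\Pi$ is $w(\Pi)$, and narrower models cannot approximate the family arbitrarily well.*

The model stores enough linear statistics of the context to predict under every style, and the steer selects among them. Statistics for different parts $\Pi_i$ can be normalized separately and can then share a constant coordinate. This explains the terms $-1$ in (2). The lower bound says that no other saving is possible.

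## 4 Steering Hidden Markov Generation

### 4.1 Continuous and Compositional Control

Take linearly independent priors $\pi_0,\dots,\pi_{k-1}$, and let $r$ be the rank of the emission matrix. Our construction of width $kr$ has matrices $W_a$ such that

$$I+\sum_{a\ge1}\epsilon_aW_a\quad\text{generates exactly the text of the prior}\quad \pi_0+\sum_{a\ge1}\epsilon_a(\pi_a-\pi_0),$$

whenever the latter is a probability vector. Scaling and adding steers thus corresponds exactly to scaling and adding shifts of the prior.

### 4.2 Efficiency

Table 1 evaluates the optimal width. For $k$ independent styles of an ergodic HMM, the ability to interpolate costs exactly $k-1$ more dimensions than the ability to switch.

| HMM | Family of styles | Optimal width |
|---|---|---|
| ergodic | $k$ linearly independent priors | $k(r-1)+1$ |
| ergodic | their convex hull | $kr$ |
| ergodic | all priors | $nr$ |
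| $r=n$ | all priors | number of pairs $(s,s')$ with $s'$ reachable from $s$ |
| $r=n$ | all reweightings of connected components | $n$ |

*Table 1: Optimal widths for an HMM with $n$ states, under the assumptions of Theorem 2(b).*

## 5 Steers Reflect the Structure of the Model

### 5.1 Steering Belief-State Models

In the LMs of Han et al., the context vector is a linear image of the belief state. Such a model can be steered to any reweighting of the connected components of the transition graph, whatever the dynamics inside each component. For nondegenerate HMMs and full-support priors, these are the only possible shifts (Theorem 7). In particular, a connected transition graph permits no nontrivial shift. The additional coordinates of Theorem 1 are therefore needed for steering, although they are not needed for prediction.

### 5.2 Steering with a Softmax Head

A softmax head behaves differently. For a nondegenerate ergodic HMM, no finite width steers exactly along a segment of priors. The width needed for accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ (Theorem 8). The lower bound comes from a Cantor-like arrangement of the likelihood ratios between the two endpoints.

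## 6 Conclusions

Linear transformations of word embeddings can express all shifts of an HMM prior, with no assumption on state features. Their cost is width, which we determined exactly for almost every HMM. It remains open whether pre-training tends to learn the additional coordinates that steering uses.

## Limitations

Our general upper bounds construct the context function, and do not apply to every LM that fits the base distribution. Theorem 7 shows that this is unavoidable. The error gap in Theorem 2 is not explicit. When Assumption 2 fails we prove only upper bounds on the optimal width. The softmax result concerns one steering parameter and worst-case contexts, and its constants depend on the HMM and the segment.

## References

- G. Birkhoff. 1957. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.
- J. W. Carlyle and A. Paz. 1971. Realizations by stochastic finite automata. *J. Comput. Syst. Sci.* 5.
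- J. Forster. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.
- C. Han, J. Xu, M. Li, Y. Fung, C. Sun, N. Jiang, T. Abdelzaher, and H. Ji. 2024. Word embeddings are steers for language models. *ACL*. arXiv:2305.12798.
- B. Li. 2018. Images of rational maps of projective spaces. arXiv:1310.8453.
- L. Lovász. 1977. Flats in matroids and geometric graphs. In *Combinatorial Surveys*.
- L. Lovász and Y. Yemini. 1982. On generic rigidity in the plane. *SIAM J. Algebraic Discrete Methods* 3.
- O. E. Raz and A. Wigderson. 2019. Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423.
- A. Shai et al. 2024. Transformers represent belief state geometry in their residual stream. arXiv:2405.15943.
- N. Subramani, N. Suresh, and M. Peters. 2022. Extracting latent steering vectors from pretrained language models. *Findings of ACL*.
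- M. Taimeskhanov, S. Vaiter, and D. Garreau. 2026. Towards understanding steering strength. arXiv:2602.02712.
- B. A. F. Wehrfritz. 1973. *Infinite Linear Groups*. Springer.
- C. Wei, S. M. Xie, and T. Ma. 2021. Why do pretrained language models help in downstream tasks? An analysis of head and prompt tuning. arXiv:2106.09226.
- Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. 2018. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*.

## A Formal Statement of Theorem 1

**Hidden Markov Models.** There are $n\ge2$ states and $m\ge2$ tokens. The transition matrix $T\in\mathbb R^{n\times n}$ and the emission matrix $B\in\mathbb R^{n\times m}$ are row-stochastic. Priors are row vectors. Let $D_o$ be the diagonal matrix formed from column $o$ of $B$. Put $M_o=D_oT$, and $M_h=M_{o_1}\cdots M_{o_t}$ for $h=o_1\cdots o_t$, with $M_\emptyset=I$. Then

$$P_\pi(h)=\pi M_h\mathbf 1,\qquad \big(P_\pi(ho)\big)_o=\pi M_hB .$$

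Write $s\leadsto s'$ if $T^q(s,s')>0$ for some $q\ge0$. The HMM is *ergodic* if some power of $T$ is positive. A *style family* is any set $\Pi$ of priors containing a base prior $\pi_0$ of full support.

**Language Models.** An LM of width $d$ consists of an arbitrary map $h\mapsto c(h)\in\mathbb R^{1\times d}$ and a matrix $E\in\mathbb R^{d\times m}$. A *linear head* divides the scores (1) by their sum to obtain $Q_W(\cdot\mid h)$. The scores must be nonnegative and not all zero at every context that $Q_W$ reaches. We use this head everywhere except in Appendix D.

The LM *steers over* $\Pi$ if there are matrices $W_\pi$, with $W_{\pi_0}=I$, such that $Q_{W_\pi}=P_\pi$ on texts of every length, for all $\pi\in\Pi$.

**Assumption 1.**

1. $T$ is invertible.
2. All entries of $B$ are positive.
3. Every state is aperiodic: $T^q(s,s)>0$ for all large $q$.

**Assumption 2.** At least one of the following holds.

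1. For some tokens $o,o'$, the $n$ numbers $\log\big(B(s,o)/B(s,o')\big)$ are linearly independent over $\mathbb Q$.
2. $B$ has rank $n$ and $\Pi$ is convex.

Either alternative makes the rows of $B$ distinct. Assumptions 1 and 2.1 hold for almost every HMM, including when $n>m$. Appendix E discusses them.

**Theorem 2.** *Let $\Pi$ be a style family, $k=\dim\operatorname{span}\Pi$ and $r=\operatorname{rank}B$.*

*(a) For every HMM, some LM of width $kr\le n^2$ steers over $\Pi$, with $W_\pi$ affine in $\pi$.*

*(b) Under Assumptions 1 and 2, some LM of width $w(\Pi)$ steers over $\Pi$. Moreover, there are $\varepsilon>0$ and a length $t$ with the following property. For every LM of width less than $w(\Pi)$, there is $\pi\in\Pi$ such that every $Q_W$ is at $\ell_1$ distance at least $\varepsilon$ from $P_\pi$ on texts of length $t$.*

## B Proof of Theorem 2

We first describe the algebraic closure of the matrices $M_h$, and then construct the steers. The lower bound follows from a dimension count under Assumption 2.1. Under Assumption 2.2 the closure can be too small for such a count. In that case we turn the unknown normalizing constants into a polynomial, and show that multiplying by this polynomial cannot reduce the rank.

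We use two published results.

**Lovász's formula** (Lovász, 1977; Raz and Wigderson, 2019). Let $V_1,\dots,V_p$ be nonzero subspaces of a finite-dimensional real vector space. For a generic linear functional $x$,

$$\dim\sum_i(V_i\cap\ker x)=\min_{\mathcal P}\sum_{S\in\mathcal P}\Big(\dim\sum_{i\in S}V_i-1\Big),$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,p\}$.

**Forster's theorem** (Forster, 2002). Suppose that any $d$ of the $N\ge d$ row vectors $c_i\in\mathbb R^d$ are independent. Then there is an invertible $S$ such that the unit vectors $\hat c_i=c_iS/\|c_iS\|$ satisfy $\sum_i\hat c_i^\top\hat c_i=(N/d)I$.

For invertible $T$ and positive $B$, let $G$ be the Zariski closure of $\{M_h\}$ in $GL_n(\mathbb R)$. By standard facts on linear groups (Wehrfritz, 1973, Ch. 5), $G$ is a group, and its irreducible components are the finitely many cosets of a normal subgroup $G^\circ$. Consequently the $M_h$ that lie in $G^\circ$ are Zariski dense in it, and the ring $R$ of polynomial functions on $G^\circ$ is an integral domain. Let $\mathcal A$ be the algebra spanned by the matrix units $e_{ss'}$ with $s\leadsto s'$.

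**Proposition 1.** *Let $T$ be invertible, and let $B$ be positive with distinct rows.*

*(i) $G^\circ$ contains a matrix $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ with distinct positive entries.*

*(ii) Under Assumption 1, $\operatorname{span}G^\circ=\operatorname{span}\{M_h\}=\mathcal A$.*

*(iii) Under Assumptions 1 and 2.1, a polynomial that vanishes at every $M_h$ vanishes on $\mathcal A$.*

*Proof.* (i) The group $G$ contains $M_oM_{o'}^{-1}=D_oD_{o'}^{-1}$. For $s\ne s'$, the vector $(\log B(s,o)-\log B(s',o))_o$ is not constant, since the two rows are distinct and both sum to one. Choose an integer vector $z$ with sum zero that is orthogonal to none of these vectors. Then $\prod_oD_o^{z_o}\in G$ has distinct positive entries, and a power of it lies in $G^\circ$.

(ii) Linear subspaces are Zariski closed, so $G\subseteq\operatorname{span}\{M_h\}\subseteq\mathcal A$. The span of $G^\circ$ is an algebra containing $\Delta$, so it contains every $e_{ss}$. If $q$ is a large multiple of $[G:G^\circ]$, then $M_o^q$ lies in $G^\circ$, and by aperiodicity its $(s,s')$ entry is positive whenever $s\leadsto s'$. Thus $e_{ss}M_o^qe_{s's'}$ is a nonzero multiple of $e_{ss'}$.

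(iii) Take $o,o'$ from Assumption 2.1. Distinct monomials, evaluated on the powers of $D_oD_{o'}^{-1}$, give distinct geometric sequences. These powers are therefore Zariski dense among diagonal matrices, and $G$ contains all invertible diagonal matrices.

As a real algebraic group, $G$ is a Lie group with finitely many connected components. Its Lie algebra $\mathfrak g\subseteq\mathcal A$ contains the diagonal matrices, so it is spanned by matrix units. Since $[e_{ij},e_{jl}]=e_{il}$ for $i\ne l$, it is closed under matrix multiplication. Hence it contains $\exp\mathfrak g$ and the connected component of $I$ in $G$. In particular it contains $M_o^q$ for arbitrarily large $q$, and $\mathfrak g=\mathcal A$ follows as in (ii). So $G$ contains a neighborhood of $I$ in $\mathcal A$. ∎

**Evaluating the width.** Under Assumptions 1 and 2, part (ii) identifies the span of the functions $h\mapsto P_\pi(ho)$ with

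$$V_\pi=\{M\mapsto\pi MBy: y\in\mathbb R^m\}\subseteq\mathcal A^*.$$

So $\rho(\Pi)=\dim\sum_{\pi\in\Pi}V_\pi$. The following observations give Table 1.

- If $\Pi$ is convex, some part of any finite partition spans $\operatorname{span}\Pi$. Hence $w(\Pi)=\rho(\Pi)$.
- If the HMM is ergodic, $\mathcal A$ is the full matrix algebra. Hence $\rho(\Pi')=r\dim\operatorname{span}\Pi'$ for every $\Pi'\subseteq\Pi$.
- If $r=n$, then $\rho(\Pi)=\sum_jk_j$, where $k_j$ is the rank of $\Pi$ restricted to the coordinates $\{s:s\leadsto j\}$.

**Constructing the steers.** For (a), factor $B=B_1B_2$ with inner dimension $r$, and choose a basis $\pi_0,\dots,\pi_{k-1}\in\Pi$ of $\operatorname{span}\Pi$. Set

$$c(h)=(\pi_0M_hB_1,\ \dots,\ \pi_{k-1}M_hB_1).$$

Let $E$ have first block $B_2$ and all other blocks zero. For $\pi=\sum_ax_a\pi_a$, let $W_\pi$ be the identity matrix with its first block column replaced by $(x_0I_r;\dots;x_{k-1}I_r)$. Then $c(h)W_\pi E=\pi M_hB$. This proves (a) and the claim of Section 4.1.

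For the upper bound in (b), take an optimal partition in (2) and a prior $\pi^{(i)}$ in each part $\Pi_i$. Let $F_i$ be the span of the functions $h\mapsto P_\pi(ho)/P_{\pi^{(i)}}(h)$, over all tokens $o$ and all $\pi\in\Pi_i$. It has dimension $\rho(\Pi_i)$ and contains the constant $1$. So $F=\sum_iF_i$ has dimension at most $w(\Pi)$.

Let $c(h)$ list the values of a basis of $F$. For $\pi\in\Pi_i$ there is a matrix $E_\pi$ with $c(h)E_\pi=\pi M_hB/P_{\pi^{(i)}}(h)$. The vectors $c(h)$ span their ambient space, so the row space of $E_\pi$ is $\pi\mathcal AB$. For $\pi_0$ this is the whole row space of $B$, since $\mathcal A$ contains the diagonal matrices. Therefore $E_\pi=W_\pi E_{\pi_0}$ for some $W_\pi$. Take $E=E_{\pi_0}$, padding with zeros if necessary.

**The lower bound.** Assumption 1 holds for the rest of this appendix. Call $\Pi$ *$d$-approximable* if, for every finite set $H$ of contexts, finite $\Pi'\subseteq\Pi$ and $\eta>0$, there are $c_h\in\mathbb R^{1\times d}$ and $E_\pi\in\mathbb R^{d\times m}$ with

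$$\Big\|\frac{c_hE_\pi}{c_hE_\pi\mathbf 1}-P_\pi(\cdot\mid h)\Big\|_1<\eta\qquad(h\in H,\ \pi\in\Pi'). \tag{3}$$

**Lemma 3.** *Under Assumption 2.1, if $\Pi$ is $d$-approximable then $d\ge w(\Pi)$.*

*Proof.* Write $w=w(\Pi)$, and call the sum in (2) the cost of a partition. We first find a finite $\Pi'\subseteq\Pi$ with $w(\Pi')\ge w$.

Suppose instead that every finite subset has a partition of cost at most $w-2$. The space $\pi\mathcal AB$ contains the rows of $B$ indexed by the support of $\pi$. So a part of cost zero consists of point masses, and each of these partitions has at most $w+n$ parts. Cost does not increase under restriction. By compactness of $\{1,\dots,w+n\}^\Pi$, one finite partition of $\Pi$ has cost at most $w-2$ on every finite subset. The rank of each part is attained on a finite subset, so this contradicts (2).

Now consider the rational map on $\mathcal A$ given by

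$$f(M)=\Big(\frac{\pi MB}{\pi MB\mathbf 1}\Big)_{\pi\in\Pi'}.$$

By the quotient rule, the differentials at $M$ of the coordinates belonging to $\pi$ span $\{v\in V_\pi:v(M)=0\}$. By Lovász's formula, $f$ has generic rank $w(\Pi')-1\ge w-1$.

Suppose $d\le w-1$, and take $N>|\Pi'|dm$. Let $\mathcal Y$ be the Zariski closure of the set of all arrays $\big(c_iE_\pi/(c_iE_\pi\mathbf 1)\big)_{i\le N,\,\pi\in\Pi'}$. Rescaling any $c_i$ leaves the array unchanged, so

$$\dim\mathcal Y\le N(d-1)+|\Pi'|dm<N(w-1).$$

The image of $(M^1,\dots,M^N)\mapsto(f(M^1),\dots,f(M^N))$ has dimension at least $N(w-1)$. So some polynomial vanishing on $\mathcal Y$ pulls back to a nonzero rational function on $\mathcal A^N$. By Proposition 1(iii), this function is nonzero at some $(M_{h_1},\dots,M_{h_N})$, where its denominators are positive. The true array $(P_\pi(\cdot\mid h_i))_{i,\pi}$ thus lies outside the closed set $\mathcal Y$. This contradicts (3) for small $\eta$. ∎

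We turn to Assumption 2.2. Let $x$ be linear coordinates on $\operatorname{span}\Pi$, so that $\pi=\pi(x)$. The entries $\ell_j=(\pi M)_j$ are linear forms in $R[x]$. For $p\in R[x]$, let $\operatorname{cf}(p)\subseteq R$ be the real span of its coefficients. We write $a\parallel b$ when the vectors $a,b$ are linearly dependent. This is a system of bilinear equations.

**Lemma 4.** *Under Assumption 2.2, if $\Pi$ is $d$-approximable then some nonzero $\sigma\in R[x]$ satisfies $\dim\sum_j\operatorname{cf}(\sigma\ell_j)\le d$.*

*Proof.* *Choosing contexts.* Let $R_{\le d}$ be the space of functions in $R$ given by polynomials of degree at most $d$, and let $v$ be its dimension. We choose a set $H$ of $dv$ contexts, with $M_h\in G^\circ$, such that any $v$ of their evaluation functionals on $R_{\le d}$ are independent.

To add a context, pick for each set of at most $v-1$ earlier contexts a nonzero element of $R_{\le d}$ vanishing on that set. The product of these elements is nonzero in $R$, so it is nonzero at some $M_h\in G^\circ$. Add this $h$. In the end, each nonzero element of $R_{\le d}$ vanishes on at most $v-1$ members of $H$.

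*Removing the error.* Let $\Pi'$ be a countable dense subset of $\Pi$, and let $B^+$ be a right inverse of $B$. Apply (3) to $H$, with $\eta\to0$ and with finite sets increasing to $\Pi'$. Put $X_\pi=E_\pi B^+$. The line through $c_hX_\pi$ converges to the line through $\pi M_h$.

At each stage, perturb the $c_h$ so that any $d$ of them are independent and (3) still holds. Apply Forster's theorem. Replace $c_h$ by $\hat c_h$, and $X_\pi$ by $S^{-1}X_\pi$ scaled to Frobenius norm one. These replacements do not change the lines. Along a diagonal subsequence all the vectors and matrices converge, and the limits satisfy

$$c_hX_\pi\parallel\pi M_h,\qquad \sum_{h\in H}\|c_hX_\pi\|^2=v\qquad(\pi\in\Pi').$$

Each summand is at most one. So for every $\pi\in\Pi'$, at least $v$ contexts have $c_hX_\pi\ne0$.

*Finding polynomial solutions.* Consider a homogeneous linear system in finitely many unknowns, whose coefficients are polynomial functions on an irreducible variety. Let $\mu$ be a nonzero minor of largest size, with $\mu=1$ for the zero system. By Cramer's rule, there are finitely many polynomial vectors that solve the system at every point and span its solutions wherever $\mu\ne0$.

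Apply this on $G^\circ$ to the system "$cX_\pi\parallel\pi M$ for all $\pi\in\Pi'$" in the unknown $c$. Here $\mu\in R_{\le d}$. For each $\pi\in\Pi'$, some $h\in H$ therefore has both $\mu(M_h)\ne0$ and $c_hX_\pi\ne0$. Hence one of the polynomial solutions $c^i(M)$ has $c^i(M)X_\pi\not\equiv0$. So $\Pi'$ is covered by the finitely many sets $\Pi'_i=\{\pi\in\Pi':c^i(M)X_\pi\not\equiv0\}$.

By convexity, no nonzero homogeneous polynomial on $\operatorname{span}\Pi$ vanishes on $\Pi'$. By taking products, the same is true of some $\Pi'_i$. Fix this $i$ and write $c=c^i$.

Apply Cramer's rule again, now on $\operatorname{span}\Pi$, to the system "$c(M)X\parallel\pi M$ for all $M\in G^\circ$" in the unknown $X$. Its minor is homogeneous, so it is nonzero at some $\pi\in\Pi'_i$, where $X_\pi$ is a solution. Hence some polynomial solution $X(\pi)$ has $c(M)X(\pi)\not\equiv0$.

The vector $y=c(M)X(\pi)\operatorname{adj}(M)$ is parallel to $\pi$, so $\pi(1)\,y=y_1\pi$. Put $\sigma=y_1$ and multiply by $M$:

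$$\pi(1)\det(M)\,c(M)X(\pi)=\sigma\cdot(\ell_1,\dots,\ell_n).$$

The form $\pi(1)$ is nonzero because $\pi_0$ has full support. So the left side is nonzero, and $\sigma\ne0$. All coefficients on the left lie in the span of the $d$ entries of $\det(M)c(M)$. ∎

**Lemma 5.** *For every linear form $\ell\in R[x]$ and every nonzero $\tau\in R[x]$, we have $\dim\operatorname{cf}(\tau\ell)\ge\dim\operatorname{cf}(\ell)$.*

*Proof.* We may assume $q=\dim\operatorname{cf}(\ell)\ge1$. After a real linear change of variables, $\ell=\sum_{i\le q}a_ix_i$ with the $a_i$ independent over $\mathbb R$. Substitute real values for the other variables, keeping $\tau\ne0$. This can only shrink $\operatorname{cf}(\tau\ell)$.

Suppose that $\tau\ell=\sum_{b=1}^{p}f_bg_b$ with $f_b\in R$, $g_b\in\mathbb R[x_1,\dots,x_q]$ and $p<q$. The Jacobian of $(g_b)$ has a nonzero kernel vector $(\xi_i)\in\mathbb R[x]^q$. The derivation $\xi=\sum_i\xi_i\,\partial/\partial x_i$ then kills $\tau\ell$.

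Let $K$ be the fraction field of $R$. In $K[x]$, write $\tau\ell=\ell^e\tau'$ with $e\ge1$ and $\ell\nmid\tau'$. Then $e\,\xi(\ell)\tau'+\ell\,\xi(\tau')=0$. Since $\ell$ is prime,

$$\sum_ia_i\xi_i=\xi(\ell)=Z\ell\quad\text{for some }Z\in K[x]. \tag{4}$$

We claim that $Z$ has real coefficients. Suppose that a coefficient $\theta$ is not real. As $R$ consists of real functions, $-1$ is not a square in $K$, so $\theta$ is transcendental over $\mathbb R$. The valuation $-\deg$ on $\mathbb R(\theta)$ extends to a valuation $\operatorname{val}$ on $K$, trivial on $\mathbb R$, with $\operatorname{val}\theta<0$. Define the valuation of a polynomial as the minimum over its coefficients. By Gauss's lemma,

$$\operatorname{val}(Z\ell)=\operatorname{val}Z+\operatorname{val}\ell<\operatorname{val}\ell.$$

But the coefficients on the left of (4) are real combinations of the $a_i$, so they have valuation at least $\operatorname{val}\ell$. This contradiction proves the claim.

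Independence of the $a_i$ now gives $\xi_i=Zx_i$, and $Z\ne0$. So $\sum_ix_i\,\partial/\partial x_i$ kills $\tau\ell$. This is impossible for a polynomial of positive degree. ∎

Lemmas 4 and 5 together give the second lower bound.

**Lemma 6.** *Under Assumption 2.2, if $\Pi$ is $d$-approximable then $d\ge w(\Pi)$.*

*Proof.* The substitution $M\mapsto M\Delta$ is an automorphism of $R$. Monomials in the entries of $M$ span $R$, and it multiplies each by a positive number. Its eigenspaces therefore give a grading $R=\bigoplus_{\lambda>0}R_\lambda$, with $\operatorname{cf}(\ell_j)\subseteq R_{\delta_j}$.

Take $\sigma$ from Lemma 4, and let $\tau\in R_\lambda[x]$ be its nonzero component with the largest $\lambda$. The highest component of $\sigma\ell_j$ is $\tau\ell_j\in R_{\lambda\delta_j}[x]$. For each $j$, choose coefficients of $\sigma\ell_j$ whose components in $R_{\lambda\delta_j}$ form a basis of $\operatorname{cf}(\tau\ell_j)$. The numbers $\lambda\delta_j$ are distinct, so all the chosen coefficients together are independent. By Lemmas 4 and 5,

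$$d\ \ge\ \sum_j\dim\operatorname{cf}(\tau\ell_j)\ \ge\ \sum_j\dim\operatorname{cf}(\ell_j)\ =\ \sum_jk_j\ =\ w(\Pi).$$

Here $\dim\operatorname{cf}(\ell_j)=k_j$ because $\operatorname{span}G^\circ=\mathcal A$. ∎

It remains to pass from conditional distributions to texts. We may assume $w(\Pi)\ge2$. By Lemmas 3 and 6, there are $H$, $\Pi'$ and $0<\eta\le1$ for which (3) has no solution of width $w(\Pi)-1$, and hence none of smaller width. Let $t$ exceed the lengths of the contexts in $H$. Let $\beta$ be the least entry of $B$, and set $\varepsilon=\beta^t\eta/2$.

Suppose that a narrower LM has, for each $\pi\in\Pi'$, a steered distribution $Q$ at distance less than $\varepsilon$ from $P_\pi$ on texts of length $t$. For $h\in H$ we have $P_\pi(h)\ge\beta^t$, so $Q(h)>0$. Also,

$$P_\pi(h)\,\|P_\pi(\cdot\mid h)-Q(\cdot\mid h)\|_1\le\sum_o|P_\pi(ho)-Q(ho)|+|P_\pi(h)-Q(h)|<2\varepsilon .$$

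This gives a solution of (3), a contradiction. Theorem 2 follows. ∎

## C Steers of Belief-State Models

Call $\pi'$ a *reweighting* of $\pi$ if $\pi'(s)=u(s)\pi(s)$ for a function $u$ that satisfies $u(s)=u(s')$ whenever $T(s,s')>0$.

**Theorem 7.** *Let $B$ have rank $n$. Consider an LM with $Q_I=P_\pi$, and a prior $\pi'$.*

*(a) If the row space of $E$ contains that of $B$, and $\pi'$ is a reweighting of $\pi$, then $Q_W=P_{\pi'}$ for some $W$.*

*(b) Let $T$ be invertible, let $B,\pi,\pi'$ be positive, and let the context vectors span at most $n$ dimensions. If $Q_W=P_{\pi'}$ for some $W$, then $\pi'$ is a reweighting of $\pi$.*

*Proof.* (a) The matrix $U=\operatorname{diag}(u)$ commutes with every $M_o$. Write $B=YE$ and set $W=EB^+UY$. If $P_{\pi'}(h)>0$ then $P_\pi(h)>0$, so $c(h)E=\lambda\pi M_hB$ for some $\lambda>0$. Hence $c(h)WE=\lambda\pi M_hUB=\lambda\pi'M_hB$.

(b) Take $\Delta$ from Proposition 1(i). Any $n$ of the vectors $\pi\Delta^t$, $0\le t\le n$, are independent, because generalized Vandermonde matrices with distinct positive nodes are invertible. Since $G\subseteq\operatorname{span}\{M_h\}$, the vectors $\pi M_h$ span $\mathbb R^n$. The same holds for $\pi'$.

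Thus $c\mapsto cEB^+$ maps the span of the context vectors onto $\mathbb R^n$, and is an isomorphism. On this span, $cWEB^+=cEB^+U$ for some $n\times n$ matrix $U$. So $\pi M_hU$ is a positive multiple of $\pi'M_h$ for every $h$, and $U$ is invertible. By Zariski density, $\pi gU\parallel\pi'g$ for all $g\in G$.

Applying this to $\Delta^tg$ and to $\Delta^t$ gives

$$\pi\Delta^tgU\ \parallel\ \pi'\Delta^tg\ \parallel\ \pi\Delta^tUg,$$

and all three vectors are nonzero. So the $n+1$ vectors $\pi\Delta^t$ are eigenvectors of $gUg^{-1}U^{-1}$. Any $n$ of them are independent, so this matrix is a scalar $\chi_g$.

For $g=\Delta$, taking traces in $\Delta=\chi_\Delta U\Delta U^{-1}$ gives $\chi_\Delta=1$. Hence $U$ is diagonal. Since $\pi U\parallel\pi'$, it is a multiple of $\operatorname{diag}(u)$ with $u=\pi'/\pi>0$. For $g=M_o$ we get $u(s')=\chi_gu(s)$ whenever $T(s,s')>0$. So $\chi_g>0$, while determinants give $\chi_g^n=1$. Therefore $\chi_g=1$. ∎

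## D Width of Softmax Steers

Here $Q_W(\cdot\mid h)$ is the softmax of the scores (1).

**Theorem 8.** *Let the HMM be ergodic, with $T$ invertible and $B$ positive of rank $n$. Let $\Pi$ be the segment between distinct full-support priors $\pi_0$ and $\pi_1$. Let $d(\varepsilon)$ be the least width of an LM that has steers $W_\pi$, with $W_{\pi_0}=I$, such that*

$$|\log Q_{W_\pi}(o\mid h)-\log P_\pi(o\mid h)|\le\varepsilon\quad\text{for all }\pi\in\Pi,\ h,\ o.$$

*Then $d(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* All constants depend only on the HMM and on $\Pi$. Let $\Lambda(h)=P_{\pi_1}(h)/P_{\pi_0}(h)$. Let $J_h$ be the smallest interval containing the $n$ ratios $(\pi_1M_h)_s/(\pi_0M_h)_s$. Extending a context takes weighted averages of these ratios, so

$$\Lambda(hg)\in J_{hg}\subseteq J_h\subseteq J_\emptyset\subset(0,\infty).$$

*Upper bound.* For $\pi=(1-x)\pi_0+x\pi_1$, up to a term independent of $o$,

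$$\log P_\pi(o\mid h)=\log P_{\pi_0}(o\mid h)+\log\big(1-x+x\Lambda(ho)\big).$$

The last argument lies in $J_\emptyset$. On that interval, a Taylor polynomial about the midpoint of degree $q=O(\log(1/\varepsilon))$ approximates the logarithm within $\varepsilon/2$. The resulting $m$ scores are polynomials in $x$ of degree at most $q$, and their softmax has the required accuracy.

Let $c(h)$ list their $m(q+1)$ coefficients, and let $E_\pi$ evaluate them at $x$. Append $m$ coordinates on which $c(h)$ is zero and $E_\pi$ is the identity. Then $E=E_{\pi_0}$ has rank $m$, so every $E_\pi$ has the form $W_\pi E$.

*Separating the likelihood ratios.* The length $|J_h|$ is comparable to the Hilbert projective distance between $\pi_0M_h$ and $\pi_1M_h$, which is the logarithm of the ratio of the endpoints of $J_h$. A positive matrix contracts this distance by a factor less than one (Birkhoff, 1957), and all products $M_g$ of some fixed length are positive.

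This positivity also keeps the normalized vectors $\pi_iM_h$ in a compact subset of the open simplex. There the Hilbert and Euclidean distances are comparable, and each invertible $M_o$ acts in a bi-Lipschitz way. Since $B$ has rank $n$, there are constants $C$ and $\kappa,\theta\in(0,1)$ with

$$|J_{hg}|\le C\theta^{|g|}|J_h|,\qquad |J_{ho}|\ge\kappa|J_h|,\qquad \|P_{\pi_1}(\cdot\mid h)-P_{\pi_0}(\cdot\mid h)\|_1\ge\kappa|J_h|.$$

We have $\Lambda(ho)=\Lambda(h)P_{\pi_1}(o\mid h)/P_{\pi_0}(o\mid h)$. So the third bound gives one-token extensions $h^+,h^-$ of $h$ with $\Lambda(h^+)-\Lambda(h^-)\ge\kappa'|J_h|$, for a constant $\kappa'>0$.

Fix $l\ge1$ with $C\theta^l\le\kappa'/4$. Each $\Lambda(g)$ is a weighted average of the numbers $\Lambda(go)$. We can therefore extend $h^+$ to length $|h|+l$ without decreasing $\Lambda$, and $h^-$ to the same length without increasing it. Call these extensions the children of $h$. Their intervals are at least $\kappa'|J_h|/2$ apart.

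Grow a binary tree from the empty context. A node at depth $t$ has $|J_h|\ge\kappa^{lt}|J_\emptyset|$. The $N=2^j$ nodes at depth $j$ give $2N$ numbers $\Lambda(h^\pm)$, which we call $z_1,\dots,z_{2N}$. For fixed $i$ and $0\le t\le j$, exactly $2^{j-t}$ of the other numbers branch away from $z_i$ at depth $t$. Each differs from $z_i$ by at least $a^{t+1}$, for a constant $a\in(0,1)$. Hence

$$\prod_{i'\ne i}|z_i-z_{i'}|\ \ge\ a^{\sum_t(t+1)2^{j-t}}\ \ge\ a^{4N}. \tag{5}$$

*Lower bound.* Given an LM of width $d$ and accuracy $\varepsilon$, choose $N=2^j$ with $dm<N\le2dm$. Let $\pi=(y\pi_0+\pi_1)/(y+1)$ with $y\in[1,2]$.

At each node $h$ of depth $j$, consider the difference between the scores of the last tokens of $h^+$ and $h^-$. It is a linear combination of the $dm$ entries of $W_\pi E$, with coefficients independent of $y$. So some combination of these $N$ differences, with largest coefficient of modulus one, vanishes for all $y$. Each difference is within $2\varepsilon$ of

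$$\log(y+\Lambda(h^+))-\log(y+\Lambda(h^-))+\text{const}_h .$$

Thus a function $F(y)=\sum_ib_i\log(y+z_i)$ with $\max_i|b_i|=1$ has oscillation at most $4N\varepsilon$ on $[1,2]$.

Write $F'=p/\prod_i(y+z_i)$ with $\deg p<2N$. Then $F$ has at most $2N$ monotone pieces, so $\int_1^2|F'|\le8N^2\varepsilon$ and $\int_1^2|p|\le C_1^N\varepsilon$. Expanding $p$ in the Legendre polynomials of $[1,2]$ gives $|p(-z)|\le C_2^N\varepsilon$ for $z\in J_\emptyset$.

For an index with $|b_i|=1$, the value $|p(-z_i)|$ is the product in (5). So $a^{4N}\le C_2^N\varepsilon$, and $d\ge N/(2m)=\Omega(\log(1/\varepsilon))$. ∎

## E Validity of Assumptions

**Almost every HMM qualifies.** Almost every stochastic $T$ is positive and invertible, and almost every $B$ is positive. Each of the countably many rational relations excluded by Assumption 2.1 holds only on a null set.

**No part of Assumption 1 can be dropped.** Each example below satisfies Assumption 2.2 and violates one part of Assumption 1.

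1. Let $B$ be positive, let all rows of $T$ equal a positive vector $\tau\ne\pi_0$, and let $\Pi$ contain all priors. The $M_h$ span $n+1$ dimensions, so $w(\Pi)=n+1$. Width $n$ suffices: take $E=B$, $c(\emptyset)=\pi_0$, and $c(h)=\tau$ otherwise.
2. Let $B=I$, let $T$ be positive and invertible, and let $\Pi$ contain all priors. Then $w(\Pi)=n^2$. Width $n+1$ suffices: record the last token, or the fact that the context is empty.
3. Let $B$ be positive, let $T$ swap two states, and let $\Pi$ contain all full-support priors. Then $w(\Pi)=4$. Put $\vartheta=\pi(2)/\pi(1)$. For a function $g$ independent of $\pi$, the belief is proportional to $(1,\vartheta g(h))$ at even lengths and to $(1,g(h)/\vartheta)$ at odd lengths. The context vectors $(1,g(h),0)$ and $(1,0,g(h))$ give width $3$.

**Comparison with the original assumption.** Han et al. (2024) take a feature matrix $\Phi=(\phi_s)_s$ with $\Phi\Phi^\top$ a positive multiple of the identity. They set

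$$B=\Phi^\top\Psi,\qquad T=\Phi^\top\operatorname{diag}(A',I)\,\Phi,\qquad \pi=\phi_\pi^\top\Phi .$$

For each *condition coordinate* $l$, meaning a coordinate of the identity block, they assume $\sum_s\phi_{s,i}\phi_{s,j}\phi_{s,l}=0$ unless $i=j=l$. The vectors $\phi_\pi$ and $\phi_{\pi'}$ differ only in condition coordinates, on which $\phi_\pi$ is nonzero. Their proof also assumes full-rank emissions, which we read as $\operatorname{rank}B=n$, and takes $E=R_2B$ with $R_2$ left-invertible.

Under these hypotheses $\Phi$ is square and invertible. The third-order condition implies that $\Phi\operatorname{diag}\big((\phi_{s,l})_s\big)\Phi^\top$ has rank at most one. So coordinate $l$ is supported on a single state $s_l$, and by orthogonality all other features of $s_l$ vanish. It follows that $T(s_l,s)=T(s,s_l)=0$ for $s\ne s_l$.

The two priors agree away from these isolated states, and $\pi(s_l)\ne0$. Their theorem is therefore the case of Theorem 7(a) in which only components with one state are reweighted.
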